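\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Close}{\mathrm{Close}}

\begin{document}

\mainmatter

\title{Fast quartet phylogeny algorithms up to the information-theoretic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quartet phylogeny algorithms up to the limit}
\institute{}

\maketitle

\begin{abstract}
We determine when a phylogeny on $n$ taxa can be recovered exactly from quartets with persistent, independent errors, and give a fast algorithm that works up to this limit. Failure probability $\delta$ is attainable if $\ln(n/\delta)\le(1-\epsilon)In$ and unattainable if $\ln(n/\delta)>(1+\epsilon)In$, where $I$ is an explicit function of the error rates. When quartets err with probability $p$ and the two wrong answers are equally likely, the threshold is $p=\frac23-(1+o(1))\sqrt{16\ln n/(27n)}$. Throughout the attainable range, our algorithm then takes $O(n\gamma^{-2}\log(n/\delta))$ time, where $\gamma=1-3p/2$, and this is optimal in all three parameters. When the error distribution is unknown and varies between quartets, we reach the corresponding limit in polynomial time, and in optimal time for fixed bounds on the error rates.
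\end{abstract}

\section{Introduction}

Quartet methods assemble a phylogeny on $n$ taxa from estimated topologies for sets of four taxa. The estimates come from fixed sequences, so errors are persistent: asking a question again gives the same wrong answer. Brown and Truszkowski~\cite{BT} showed that if quartets err independently with a small enough constant probability, then the true tree can be found in $O(n\log n)$ time with probability $1-o(1)$. This leaves open how much noise can be tolerated, how unlikely failure can be made, and what either costs in runtime.

We give an algorithm and lower bounds that answer these questions. Suppose that each quartet is correct with probability at least $1-p$, and takes each wrong topology with probability at most $r$. These bounds may depend on $n$, with $p$ bounded away from zero. Put
\[
\gamma=1-p-r,\qquad I=-\ln\Bigl(1-\bigl(\sqrt{1-p}-\sqrt r\bigr)^2\Bigr).
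\]
Our algorithm fails with probability at most $\delta$ whenever $\ln(n/\delta)\le(1-\epsilon)In$ (Theorem~\ref{thm-main}). No algorithm can do so when $\ln(n/\delta)>(1+\epsilon)In$, even if it reads every quartet (Theorem~\ref{thm-lower}). Thus the margin $\gamma$ may be as small as $\Theta(\sqrt{\log n/n})$, and we find the exact constant. For fixed error rates, the best possible failure probability is $e^{-(1+o(1))In}$.

For uniform errors, the runtime is $O(n\gamma^{-2}\log(n/\delta))$ over this whole range, and we prove that this many queries are needed. For general errors there is an extra term $\gamma^{-O(1)}\log^2(n/\delta)$, which is absorbed when the error rates are fixed. In the setting of~\cite{BT}, we therefore obtain failure probability $n^{-C}$, for any constant $C$, in worst-case $O(n\log n)$ time. The algorithm also tolerates some errors that are not independent, or not random at all.

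After reviewing related work and fixing definitions, we treat the easier case where queries can be resampled. We then use it twice on persistent data: first to find the central part of the tree, and then to resolve the small subtrees around it. We end with the lower bounds.

\section{Related work}

For error-free data, $O(n\log n)$ queries suffice; see Kannan {\it et al.}~\cite{KLW}. Wu {\it et al.}~\cite{Wu} introduced the model of persistent, independent quartet errors, and gave a polynomial-time algorithm that fails with constant probability.

Brown and Truszkowski~\cite{BT} find a guide tree on about $\log\log n$ taxa by exhaustive search, and insert the other taxa by a random walk on a search tree. The analysis in their preprint bounds the failure probability by $O(1/\log\log n)$. It assumes $(1-p)^3>1/2$, and sketches an extension to larger constant $p$ by majority votes. The guide tree must grow as the margin shrinks, so exhaustive search cannot approach the limit efficiently.

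Emamjomeh-Zadeh and Kempe~\cite{EK} learn a rooted tree from $O(n\log(n/\delta))$ noisy triple queries, for fixed $p<1/2$. In their model a repeated query gets a fresh answer, so there is no limit of the kind we study. The same is true of the sharp bounds for noisy sorting by Gu and Xu~\cite{GX}.

Arunachaleswaran {\it et al.}~\cite{ADK} reconstruct ultrametric trees in polynomial time from persistently noisy triples. Their margins depend on branch lengths and can be of order $\sqrt{\log n/n}$, which they show is best possible up to logarithmic factors; the two wrong answers are equally likely. Arvanitakis {\it et al.}~\cite{ACLM} recover a tree approximately, in quartet distance, from $O(n)$ random quartets with uniform errors of any fixed rate $p<2/3$.

To our knowledge, the sharp threshold, the optimal error exponent and the optimal dependence of the runtime on $\gamma$ and $\delta$ were all previously unknown for persistent quartet errors.

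We borrow several ideas. The search tree and random walk of Section~\ref{sec-resampled} are from~\cite{BT}, and build on Feige {\it et al.}~\cite{FRPU}. Using two large sets of leaves to order the subtrees along a path, and resolving a subtree with the many leaves outside it, both appear in~\cite{ADK}. The observation that the frequency of answers pairing $a$ with $b$ measures the smallest subtree containing them appears in~\cite{ACLM}, which also detects subtrees by semidefinite programming. The use of convex programs against uneven noise follows work on semirandom graphs~\cite{FK}.

\section{Definitions}

A {\em phylogeny} $T$ is an unrooted binary tree whose leaves are a set $\cS$ of $n$ taxa. Four taxa induce the topology $ab|cd$ if some edge separates $a,b$ from $c,d$. A {\em clade} is the set of taxa on one side of an edge. There are fewer than $4n$ clades, and two clades of total size less than $n$ are nested or disjoint.

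For $2/n\le\beta<1/2$, the maximal clades of size at most $\beta n$ partition $\cS$. We call them {\em $\beta$-blocks}, and write $a\sim_\beta b$ if $a$ and $b$ are in the same one.

\begin{lemma}\label{lem-clades}
\begin{enumerate}
\item For $t\ge1$, every clade with more than $t$ taxa contains a clade with size in $(t,2t]$.
\item If $a\not\sim_\beta b$, then some edge separates $a$ from $b$ and has more than $\beta n/2$ taxa on each side.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, pass to the larger of the two child clades while the size exceeds $2t$. For the second, suppose that every edge on the path from $a$ to $b$ has a side with at most $\beta n/2$ taxa. This side contains $a$ for the first edge and $b$ for the last, so it switches at some pair of consecutive edges. The union of their two small sides is a clade of size at most $\beta n$ containing $a$ and $b$. \qed
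\end{proof}

\subsection{Error model}

The input is a {\em table} holding one topology for each set of four taxa. A query reads one entry in unit time. We also charge unit time for arithmetic and for drawing a random index.

Let $p/2\le r\le p$ and $r<1-p$. The table has {\em $(p,r)$-errors} if its entries are independent, and each is correct with probability at least $1-p$ and equals each wrong topology with probability at most $r$. The distributions may depend on the quartet and on $T$; the algorithm knows only $p$ and $r$. Taking $r=p$ leaves the choice between wrong answers unrestricted. Errors are {\em uniform} if $r=p/2$ and the three probabilities are exactly $1-p$, $p/2$ and $p/2$.

Throughout, $\epsilon\in(0,1/2)$ is fixed, $p\ge\epsilon$, $0<\delta\le1/2$, and $n\ge n_0(\epsilon)$. Hidden constants depend only on $\epsilon$. Since $p$ is only an upper bound, cleaner data are also covered. With $\gamma$ and $I$ as in the introduction, set
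\[
L=\ln(n/\delta),\qquad \rho=e^{-I}=p-r+2\sqrt{(1-p)r},\qquad \lambda=\tfrac12\ln\tfrac{1-p}{r}.
\]
We have $1-\rho=\gamma^2/(\sqrt{1-p}+\sqrt r)^2$, and this denominator lies in $[1/3,2]$. Also $1-\rho\le I\le(1-\rho)/\rho$, $\rho\ge p$ and $\lambda\le\gamma/(2r)$. Hence
\begin{equation}\label{eq-params}
\gamma^2/2\le I\le3\gamma^2/\epsilon,\qquad \lambda\le\gamma/\epsilon.
\end{equation}
Until Section~\ref{sec-lower} we assume that $L\le(1-\epsilon)In$, which gives
\begin{equation}\label{eq-size}
\gamma^2n\ge\epsilon L/3.
\end{equation}
In particular, both $L$ and $\gamma^{-2}$ are $O(n)$.

A probability is {\em negligible} if, for any constant $C$, we can make it at most $e^{-CL}$ by enlarging the hidden constants and $n_0$. Since $L\ge\ln n$, a union of polynomially many negligible events is negligible.

We use the following standard sampling facts without comment. If the right outcome of a trial is more likely than each of two wrong ones by $g$, then the plurality of $O(g^{-2})$ trials is right with probability $0.999$. The majority of $O(L)$ runs of a procedure that is right with probability $3/4$ has negligible error. Except with negligible probability, $O(L)$ random taxa hit a given set of $\Omega(n)$ taxa.

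\section{An algorithm for resampled data}
\label{sec-resampled}

Let $R$ be a rooted binary tree on $m\le n$ taxa. A {\em triple oracle} is given three taxa and names the pair with the deepest common ancestor. Each call is correct with probability at least $0.99$, conditional on everything before it. This case is essentially known~\cite{BT,EK}. We include it because we need a bound on time, as well as on queries, for every $\delta$.

Add a formal leaf above the root, and insert the taxa in a uniformly random order $\pi_1,\dots,\pi_m$. Let $R_i$ be the tree on the formal leaf and $\pi_1,\dots,\pi_i$, so $R_1$ is a single edge. Each internal node stores a taxon from below each of its children. Calling the oracle on these two taxa and a new taxon $x$ is a {\em node query}. It tells us which of the three branches at the node contains the edge where $x$ belongs.

The {\em search tree} $Y$ has a node for every edge that has ever existed. An insertion replaces one edge by three, and their nodes become the children of its node. This update takes constant time. The leaves of $Y$ are the current edges, and the {\em region} of a node of $Y$ is the set of current edges below it. The region of a former edge $uw$ is the intersection of the branch at $u$ towards $w$ with the branch at $w$ towards $u$. So at most two node queries test whether $x$ belongs in a region, and one more chooses among the three children.

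Hang from each leaf of $Y$ an infinite path of copies of that leaf, implemented by a counter. To insert $x$, walk from the root of $Y$ for $O(L)$ steps. In each step, test whether $x$ belongs in the current region. If not, move to the parent. If so, move to the indicated child, or to the next copy. If the walk ends at a leaf or one of its copies, attach $x$ to that edge; otherwise report failure.

\begin{theorem}\label{thm-resampled}
This algorithm uses $O(mL)$ time and oracle calls, and returns $R$ except with negligible probability.
\end{theorem}

\begin{proof}
Suppose that the earlier insertions were correct, and let $y_x$ be the leaf of $Y$ where $x$ belongs. Let $g$ be the distance from the walk to $y_x$, negated on the copies of $y_x$. With probability at least $0.97$, all answers in a step are right and $g$ drops by one. Otherwise $g$ rises by at most one. By Azuma's inequality, $t$ steps reduce $g$ by at least $t/2$, except with probability $e^{-\Omega(t)}$. We show in the next subsection that initially $g=O(L)$, except with negligible probability. So $g\le0$ at the end, and $x$ is placed correctly. \qed
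\end{proof}

A linear order is a rooted caterpillar in which the two greater members of each triple are paired. So the algorithm also sorts in $O(mL)$ time, given comparisons that are each right with probability $0.999$. Two comparisons simulate an oracle call, and a majority vote orders the two greatest elements.

\subsection{The height of the search tree}

\begin{lemma}
If the earlier insertions are correct, the leaf of $Y$ where $x=\pi_{j+1}$ belongs has depth $O(L)$, except with negligible probability over $\pi$.
\end{lemma}

\begin{proof}
We use backwards analysis~\cite{Seidel}. The depth is $\chi_2+\dots+\chi_j$, where $\chi_i$ indicates that the edge of $R_i$ where $x$ belongs was created by inserting $\pi_i$. Condition on $\pi_{i+1},\dots,\pi_m$. This determines $R_i$, the edge, and $\chi_{i+1},\dots,\chi_j$, while $\pi_i$ is uniform among $i$ taxa. For $\chi_i=1$, the parent of $\pi_i$ must be an endpoint of the edge, which holds for at most four taxa. Hence $\Ex[2^{\chi_2+\dots+\chi_j}]\le\prod_{i=2}^j(1+4/i)\le n^4$, and Markov's inequality finishes the proof. \qed
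\end{proof}

\section{Accounting for persistent errors}
\label{sec-trunk}

Fix the constants
\[
\sigma=\epsilon^2/8,\qquad \alpha_i=40^{i-4}\sigma\quad(0\le i\le4),\qquad \alpha=\alpha_0,\qquad \eta=\alpha/8.
\]
The {\em trunk} is the tree obtained from $T$ by contracting each $\sigma$-block to a leaf, labelled by its set of taxa. In this section we find the trunk exactly. Every decision will rest on $\Omega(n^2)$ table entries, so this stage has room to spare even at the threshold.

We first build a test for whether two taxa lie in a common small clade. With it we find a constant number of large, tightly clustered sets of taxa. Two such sets let us compare taxa along the path between them, and sorting along these paths reveals the trunk.

\subsection{Regular tables}

For taxa $a,b,u,v$, call $au|bv$, $ab|uv$ and $av|bu$ the {\em forms} $<$, $=$ and $>$ of the tuple $(a,b;u,v)$. The true form compares the points where $u$ and $v$ branch off the path from $a$ to $b$. For distinct forms $f,g$, let $\xi^{fg}(a,b;u,v)$ be $1$ if the table gives form $f$, $-1$ if it gives $g$, and $0$ otherwise.

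If the four taxa are not distinct, the tuple is {\em degenerate}. Then its answer is blank, $\xi^{fg}=0$, and by convention every form is true. Exchanging $(a,b)$ with $(u,v)$ changes neither the true forms nor $\xi^{fg}$.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, trace and Frobenius norms.

\begin{definition}
A table is {\em regular} if, for all taxa $a\ne b$ and forms $f\ne g$, there is an $n\times n$ matrix $E$ with entries in $[-2,2]$ and $\|E\|\le\eta\gamma n$ such that
\[
\xi^{fg}(a,b;u,v)\ge\gamma+E_{uv}\quad\text{whenever $f$ is true for }(a,b;u,v).
\]
\end{definition}

\begin{lemma}\label{lem-regular}
A table with $(p,r)$-errors is regular, except with negligible probability.
\end{lemma}

\begin{proof}
Fix $a,b,f,g$. Let $E^0_{uv}$ be $\xi^{fg}(a,b;u,v)$ minus its mean. Let $E^1$ be $-\gamma$ on the at most $5n$ degenerate entries and zero elsewhere. Then $E=E^0+E^1$ satisfies the displayed inequality, and $\|E^1\|\le\gamma\sqrt{5n}\le\eta\gamma n/2$.

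For unit vectors $y,z$, the quantity $y^\top E^0z$ is a sum of independent centred terms, one for each pair $\{u,v\}$. The term ranges over an interval of length $2(|y_uz_v|+|y_vz_u|)$, and the squares of these lengths sum to at most $8$. By Hoeffding's inequality, $\Pr[y^\top E^0z>t]\le e^{-t^2/4}$.

The unit sphere has a $1/4$-net of size at most $9^n$, and $\|E^0\|$ is at most twice the maximum of $y^\top E^0z$ over this net~\cite[Section 4.4]{Vershynin}. Therefore
\[
\Pr[\|E^0\|>\eta\gamma n/2]\le81^n e^{-\eta^2\gamma^2n^2/64},
\]
which is $e^{-\Omega(nL)}$ by (\ref{eq-size}). \qed
\end{proof}

\subsection{Testing whether two taxa are close}

Let $\beta\in\{\alpha_0,\alpha_1,\alpha_2\}$. A {\em closeness test at scale $\beta$}, for a fixed table, is a randomized procedure that takes taxa $a,b$. It accepts with probability at least $3/4$ if $a\sim_\beta b$, and rejects with probability at least $3/4$ if $a\not\sim_{40\beta}b$. We call these the {\em close} and {\em far} cases, and accept at once if $a=b$. In the far case, Lemma~\ref{lem-clades} gives complementary clades $U\ni a$ and $V\ni b$ with $|U||V|\ge10\beta n^2$.

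\begin{lemma}\label{lem-uniform}
For uniform errors, there is a procedure taking $O(\gamma^{-2})$ time that is a closeness test, except with negligible probability over the table.
\end{lemma}

\begin{proof}
Among pairs $\{u,v\}\subseteq\cS\setminus\{a,b\}$, let $\phi$ be the fraction for which $ab|uv$ is false, and let $F$ be the fraction for which the table says $ab|uv$. Then $\Ex F=1-p-\gamma\phi$. By Hoeffding's inequality and (\ref{eq-size}), $|F-\Ex F|\le\beta\gamma$ for all $a,b$, except with negligible probability.

In the close case, $ab|uv$ is true unless $u$ or $v$ is in the block of $a$ and $b$, so $\phi\le2\beta$. In the far case, $\phi\ge(|U|-1)(|V|-1)/\binom{n-2}{2}\ge19\beta$. With $O(\gamma^{-2})$ random pairs we estimate $F$ to within $\beta\gamma$, with probability $3/4$. We accept if the estimate is at least $1-p-10\beta\gamma$. \qed
\end{proof}

Counting fails for general errors, since a few reliable quartets can outweigh many with margin $\gamma$. Instead, we ask whether the evidence against closeness can be explained as noise after discarding a small, simply structured set of entries.

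\begin{lemma}\label{lem-general}
There is a procedure taking $O(\gamma^{-c_0})$ time, for an absolute constant $c_0$, that is a closeness test for every regular table.
\end{lemma}

\begin{proof}
Let $s=\lceil900(\eta\gamma)^{-4}\rceil$. Draw taxa $u_1,\dots,u_s,v_1,\dots,v_s$ uniformly with replacement, and put $M_{ij}=\xi^{=,<}(a,b;u_i,v_j)$. Over pairs of $s\times s$ matrices $Z,W$, minimize
\[
\Phi=\sum_{i,j}\max(0,\,W_{ij}-Z_{ij}M_{ij})
\]
subject to
\[
0\le Z_{ij}\le1,\qquad \sum_{i,j}Z_{ij}\ge(1-3\beta)s^2,\qquad \|Z\|_*\le s,\qquad \|W\|\le2\eta\gamma s.
\]
This is a convex program. Its feasible set has diameter polynomial in $s$, and contains the Euclidean ball of radius $\beta$ about the point $Z_{ij}=1-\beta$, $W=0$. So the ellipsoid method~\cite[Section 4.3]{GLS} finds the minimum to within $\beta\gamma s^2$ in time polynomial in $s$. We accept if the value found is at most $2\beta\gamma s^2$.

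We first bound the effect of sampling. For an $h\times w$ matrix $G$ with entries in $[-2,2]$, let $\nu(G)=\|G\|^2/(hw)$. If $G'$ consists of $s$ random rows of $G$, then
\[
\nu(G')\le\nu(G)+\tfrac1w\bigl\|\tfrac1sG'^\top G'-\tfrac1hG^\top G\bigr\|_F .
\]
Each entry of the last matrix is centred with variance at most $16/s$, so the last term has mean at most $4/\sqrt s$.

Apply this to the rows and then the columns of a matrix $E$ given by regularity, and write $\hat E_{ij}=E_{u_iv_j}$. We get $\nu(\hat E)\le\eta^2\gamma^2+\Xi$, where $\Xi\ge0$ has mean at most $8/\sqrt s$. By Markov's inequality, $\|\hat E\|\le2\eta\gamma s$ with probability at least $0.9$. Also, by Chebyshev's inequality, with probability at least $0.9$ the fraction of pairs $(u_i,v_j)$ in a given product set is within $\beta/2$ of its mean. In each case below we assume these two events, for one matrix and one product set.

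In the close case, let $D$ be the complement of the $\beta$-block of $a$ and $b$, and take $E$ for $(f,g)=(=,<)$. The form $=$ is true on $D\times D$. Let $Z_{ij}$ indicate that $(u_i,v_j)\in D\times D$, and let $W_{ij}=Z_{ij}\hat E_{ij}$. Then $Z$ has rank one, so $\|Z\|_*\le s$, and its entries sum to at least $((1-\beta)^2-\beta/2)s^2\ge(1-3\beta)s^2$. The matrix $W$ is a submatrix of $\hat E$ padded with zeros, so the pair is feasible. Regularity gives $Z_{ij}M_{ij}\ge W_{ij}$, so $\Phi=0$ and we accept.

In the far case, take $E$ for $(f,g)=(<,=)$, and let $P$ be the rectangle of pairs $(i,j)$ with $(u_i,v_j)\in U\times V$. Then $|P|\ge9\beta s^2$, and $-M_{ij}\ge\gamma+\hat E_{ij}$ on $P$. Every feasible pair has $\sum_PZ_{ij}\ge6\beta s^2$, so
\begin{align*}
\Phi&\ge\sum_PW_{ij}+\gamma\sum_PZ_{ij}+\sum_PZ_{ij}\hat E_{ij}\\
&\ge-s\|W\|+6\beta\gamma s^2-\|Z\|_*\|\hat E\|\ \ge\ (6\beta-4\eta)\gamma s^2\ \ge\ 5\beta\gamma s^2,
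\end{align*}
and we reject. \qed
\end{proof}

For the rest of this section, fix a regular table, and closeness tests for it that take time $\tau$. All claims hold except with negligible probability over the algorithm's coins.

\subsection{Finding landmarks}

Write $B_i(a)$ for the $\alpha_i$-block containing $a$. Let $\Close_i(a,b)$ be the majority of $O(L)$ runs of the test at scale $\alpha_i$. We regard its outcomes as drawn in advance for all $i,a,b$, but compute and store them only when needed. We may assume that it accepts every $b\in B_i(a)$ and rejects every $b\notin B_{i+1}(a)$.

Draw $O(L)$ random {\em candidates}. For each candidate $a$, draw $O(L)$ random taxa and test each against $a$ at scale $\alpha_0$, using $O(1)$ repetitions to bring the error down to $\alpha/16$. Keep $a$ if at least a $3\alpha/8$ fraction are accepted. Then scan the kept candidates, and make $a$ a {\em landmark} unless $\Close_2(a',a)$ accepts for some earlier landmark $a'$. Call the landmarks $a_1,\dots,a_k$, and let $H_j=B_2(a_j)$.

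\begin{lemma}\label{lem-landmarks}
The sets $H_j$ are disjoint, $|B_1(a_j)|\ge\alpha n/4$ for each $j$, and $2\le k\le4/\alpha$. Every clade with more than $\alpha_3n$ taxa contains a landmark. The procedure takes $O(L^2\tau)$ time.
\end{lemma}

\begin{proof}
The accepted fraction for $a$ is between $|B_0(a)|/n-\alpha/8$ and $|B_1(a)|/n+\alpha/8$. So $a$ is kept if $|B_0(a)|>\alpha n/2$, and only if $|B_1(a)|\ge\alpha n/4$. The scan makes the blocks $H_j$ distinct. This gives $k\le4/\alpha$, and the runtime follows.

A clade with more than $\alpha_3n$ taxa contains a clade $X$ with size in $(\alpha_3n,2\alpha_3n]$. In turn, $X$ contains a clade with size in $(\alpha n/2,\alpha n]$. Every clade of the latter size contains a candidate $a$, and this candidate is kept. By the scan, $B_3(a)$ contains a landmark. As $B_3(a)$ meets $X$ and is smaller, it lies inside $X$. Finally, some edge has at least $n/3$ taxa on each side, so $k\ge2$. \qed
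\end{proof}

\subsection{Finding quartets to ask}

Let $A_j$ be the set of taxa $x$ accepted by $\Close_1(a_j,x)$, so that $B_1(a_j)\subseteq A_j\subseteq H_j$. We do not list $A_j$. Instead, we draw a {\em pool} $w_{j1},\dots,w_{jm}$ of $m=O(L/\gamma^2)$ independent uniform members of it by rejection sampling. Since $|A_j|=\Omega(n)$, all the pools take $O(L^2\tau/\gamma^2)$ time.

For $i\ne j$, let $\pos_{ij}(x)$ be the distance from $a_i$ to the point where $x$ branches off the path from $a_i$ to $a_j$. To compare $\pos_{ij}(x)$ with $\pos_{ij}(y)$, query $(w_{it},w_{jt};x,y)$ for $O(\gamma^{-2})$ random indices $t$, and return the most frequent form.

\begin{lemma}\label{lem-compare}
The pools have the following property for all $i\ne j$ and all taxa $x\ne y$ that are neither both in $H_i$ nor both in $H_j$. Each comparison of $\pos_{ij}(x)$ with $\pos_{ij}(y)$ is right with probability at least $0.999$, independently of other comparisons.
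\end{lemma}

\begin{proof}
Let $f$ be the right answer. We claim that $f$ is true for $(u,v;x,y)$ for all $u\in H_i$ and $v\in H_j$. If $x,y\notin H_i\cup H_j$, this holds because the path from $u$ to $v$ agrees with the path from $a_i$ to $a_j$ outside the two blocks. If $x\in H_i$, then $y\notin H_i$, so $f$ is $<$, and the edge defining $H_i$ separates $u,x$ from $v,y$. The other cases are symmetric.

Now apply regularity to the pair $x,y$. For each $g\ne f$, the average of $\xi^{fg}(u,v;x,y)$ over $(u,v)\in A_i\times A_j$ is at least
\[
\gamma-\frac{\|E\|}{\sqrt{|A_i||A_j|}}\ge\gamma-\frac{4\eta\gamma}{\alpha}=\frac\gamma2 .
\]
The pairs $(w_{it},w_{jt})$ are independent and uniform on $A_i\times A_j$. By Hoeffding's inequality and a union bound, the average over the pool is at least $\gamma/4$ for all $i,j,x,y,g$. With the pools fixed, a comparison is a plurality vote with margin $\gamma/4$ that uses fresh coins. \qed
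\end{proof}

A majority vote gives a {\em reliable} comparison, with negligible error, in $O(L/\gamma^2)$ time.

\subsection{Building the trunk}

Comparisons inside $H_j$ have no guarantee, and we do not know $H_j$. We avoid this problem by enclosing $H_j$ in a clade that we know exactly.

For each $j$, choose any $i\ne j$. Draw $O(L)$ random taxa, and retain those rejected by both $\Close_2(a_i,\cdot)$ and $\Close_2(a_j,\cdot)$. The retained taxa lie outside $H_i\cup H_j$, so they can be compared with any taxon. By reliable comparisons, find a retained $y$ with the largest $\pos_{ij}$, and then find
\[
C_j=\{x:\pos_{ij}(x)>\pos_{ij}(y)\}.
\]

\begin{lemma}\label{lem-caps}
The set $C_j$ is a clade, it contains $H_j$, and $|C_j|\le\sigma n$.
\end{lemma}

\begin{proof}
Every clade with more than $3\alpha_3n$ taxa has more than $\alpha_3n$ taxa outside $B_3(a_i)\cup B_3(a_j)$. One of these is drawn, and it is retained. In particular $y$ exists. The set $C_j$ is cut off by the path edge just after the branch point of $y$, and it contains $H_j$ because $y\notin H_j$. It contains no retained taxon, so $|C_j|\le3\alpha_3n\le\sigma n$. \qed
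\end{proof}

These clades are nested or disjoint. Keep one copy of each maximal one, and renumber the clades and landmarks so that the survivors are $C_1,\dots,C_l$. They contain all the landmarks. The complement of $C_1$ contains a landmark, so $l\ge2$.

For $2\le j\le l$, let $\mathcal P_j$ be the ordered partition of $\cS$ that starts with $C_1$, ends with $C_j$, and groups and orders the other taxa by $\pos_{1j}$. Its middle classes are the clades hanging off the path between $C_1$ and $C_j$. Lemma~\ref{lem-compare} applies to any two taxa in middle classes. We sort these taxa as in Section~\ref{sec-resampled}, breaking ties by index, and then find the class boundaries by reliably comparing neighbours. This gives $\mathcal P_j$ in $O(nL/\gamma^2)$ time.

\begin{theorem}\label{thm-trunk}
Given a regular table and closeness tests taking time $\tau$, we can find the trunk in $O((n+L\tau)L/\gamma^2)$ time, except with negligible probability.
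\end{theorem}

\begin{proof}
The steps above fit in this bound, since $k=O(1)$ and $L=O(n)$. It remains to combine the partitions. We maintain a partition of $\cS$ into clades, together with the tree obtained from $T$ by contracting each part to a leaf. We start with $C_1$ and its complement.

For $j=2,\dots,l$, let $X$ be the part containing $C_j$. It is a clade disjoint from $C_1$, so its edge is on the path between $C_1$ and $C_j$. Hence $X$ is the union of a final segment of $\mathcal P_j$. We replace the leaf $X$ by the caterpillar on these classes, in $O(n)$ time. No $C_h$ is ever divided, because each lies in a single class of $\mathcal P_j$.

At the end, each $C_j$ is a part. The other parts contain no landmark, so they have at most $\alpha_3n$ taxa. Thus every part lies within a $\sigma$-block. We find these blocks by counting the taxa on each side of each edge, and contract them. \qed
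\end{proof}

\section{Shrinking the error probability to the optimum}
\label{sec-main}

It remains to resolve each $\sigma$-block $X$, rooted at the edge that joins it to the trunk. Let $D=\cS\setminus X$. For a triple $t\subseteq X$ and any $d\in D$, the true topology of $t\cup\{d\}$ pairs the two members of $t$ with the deepest common ancestor. So we simulate a triple oracle by a plurality vote over $O(\gamma^{-2})$ random taxa $d\in D$. Storing each block contiguously lets us draw $d$ in constant time.

Call $t$ {\em weak} if, among the table entries for $t\cup\{d\}$ with $d\in D$, the right pairing leads some wrong pairing by less than $\sigma\gamma|D|$. On a triple that is not weak, each call is right with probability at least $0.99$.

\begin{algorithm}
\caption{Reconstruct$(\cS,p,r,\delta)$}
\begin{algorithmic}
\STATE Use the test of Lemma~\ref{lem-uniform} if errors are known to be uniform, else that of Lemma~\ref{lem-general}.
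\STATE Find the landmarks, and draw their pools.
\STATE Find the clades $C_j$ and the partitions $\mathcal P_j$, and build the trunk.
\FORALL{leaves $X$ of the trunk}
\STATE Resolve $X$ by Theorem~\ref{thm-resampled}, with votes from $\cS\setminus X$, and attach it to the trunk.
\ENDFOR
\RETURN the resulting tree.
\end{algorithmic}
\end{algorithm}

We stop and report failure if any step is ill-defined or exceeds its time bound, so the following runtimes hold on every run.

\begin{theorem}\label{thm-main}
Let $p\ge\epsilon$, $\delta\le1/2$ and $n\ge n_0(\epsilon)$, and suppose that
\[
\ln(n/\delta)\le(1-\epsilon)In.
\]
For every phylogeny $T$ and every distribution of $(p,r)$-errors, Reconstruct returns $T$ with probability at least $1-\delta$. Its runtime is $O(n\gamma^{-2}\log(n/\delta))$ for uniform errors. In general it is
\[
O\bigl(n\gamma^{-2}\log(n/\delta)+\gamma^{-c}\log^2(n/\delta)\bigr)
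\]
for an absolute constant $c$, which is $O(n\log(n/\delta))$ for fixed $p$ and $r$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm-resampled} and~\ref{thm-trunk}, the runtime is $O(nL/\gamma^2+L^2\tau/\gamma^2)$. For uniform errors $\tau=O(\gamma^{-2})$, so $L\tau=O(n)$ by (\ref{eq-size}). In general $\tau=O(\gamma^{-c_0})$, and $L=O(n)$. This gives the stated bounds.

By Lemmas~\ref{lem-regular}--\ref{lem-general} and Theorem~\ref{thm-trunk}, the trunk is wrong with negligible probability. Consider an idealized run of the loop that is handed the true blocks and has read nothing from the table. If Reconstruct fails, then either its trunk is wrong or this idealized run fails. So it suffices to analyse the idealized run, without conditioning on the first stage.

That run makes $O(nL)$ oracle calls. Every quartet it reads has exactly three taxa in one block, so distinct triples use disjoint sets of entries. When a triple is first submitted to the oracle, its entries are therefore independent of everything seen so far. By Lemma~\ref{lem-weak} in the next subsection, it is weak with probability at most
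\[
2e^{-(1-\epsilon/2)In}\le2e^{-(1+\epsilon/2)L}=2(\delta/n)e^{-\epsilon L/2}.
\]
So the run meets a weak triple with probability at most $\delta\cdot O(Le^{-\epsilon L/2})\le\delta/2$.

Finally, fix the table and alter the oracle so that it is always right on weak triples. Theorem~\ref{thm-resampled} applies to the altered oracle, and the two runs agree until a weak triple is met. The negligible terms total less than $\delta/2$. \qed
\end{proof}

Near the threshold there may be many weak triples. It matters that the algorithm looks at only $O(nL)$ triples, as a union bound over all of them would lose a factor of three in the threshold for $In$.

\subsection{Weak triples are rare}

\begin{lemma}\label{lem-weak}
A given triple in a $\sigma$-block is weak with probability at most $2e^{-(1-\epsilon/2)In}$.
\end{lemma}

\begin{proof}
Fix a wrong pairing. For $d\in D$, let $\xi_d$ be $1$ if the entry for $t\cup\{d\}$ is right, $-1$ if it gives this wrong pairing, and $0$ otherwise. These variables are independent, and
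\[
\Ex e^{-\lambda\xi_d}\le1-(1-p)(1-e^{-\lambda})+r(e^\lambda-1)=\rho=e^{-I}.
\]
By Markov's inequality, $\Pr[\sum_d\xi_d<\sigma\gamma|D|]\le e^{-(I-\lambda\sigma\gamma)|D|}$. By (\ref{eq-params}), we have $\lambda\sigma\gamma\le2\sigma I/\epsilon=\epsilon I/4$. Also $|D|\ge(1-\epsilon/4)n$. The claim follows by summing over the two wrong pairings. \qed
\end{proof}

\subsection{Errors that are not independent}

With the test of Lemma~\ref{lem-general}, Reconstruct succeeds with high probability on every regular table that has no weak triple. These conditions do not mention how the table was made.

\begin{corollary}
In each of the following settings, $T$ can be recovered in $O(n\log n)$ time with probability $1-O(1/n)$.
\begin{enumerate}
\item Quartets err independently, with probability at most a fixed $p<1/2$. An adversary who sees which quartets err then chooses the wrong answers.
\item An adversary chooses the table, subject only to each triple of taxa lying in at most $\kappa n$ wrong quartets. Here $\kappa>0$ is an absolute constant.
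\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=1/n$. In the first setting, we may assume $p>0$, and take $r=\epsilon=p$. Assign each quartet $1$ if it is right and $-1$ if it errs. These signs are independent, and they bound from below the votes used in Lemmas~\ref{lem-regular} and~\ref{lem-weak}, whatever the adversary does. Both proofs apply with the signs in place of the votes. So the table is regular except with negligible probability, and it has a weak triple with probability at most $n^3e^{-\Omega(n)}$.

In the second setting, take $p=r=\epsilon=1/4$, so that $\gamma=1/2$, and let $\kappa=\eta/8$. In the proof of Lemma~\ref{lem-regular}, let $E^0$ be $-2$ on wrong entries and zero elsewhere. Each row and column has at most $\kappa n$ nonzero entries, so $\|E^0\|\le2\kappa n=\eta\gamma n/2$, and the table is regular. For each triple in a block, the right pairing leads by at least $|D|-2\kappa n\ge\sigma\gamma|D|$. \qed
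\end{proof}

\section{Lower bounds}
\label{sec-lower}

We now drop the assumption on $L$, and show that both the range and the main runtime term of Theorem~\ref{thm-main} are best possible. The proof applies standard tools for testing between two hypotheses to many independent choices in the tree.

\begin{theorem}\label{thm-lower}
Let $p\ge\epsilon$, $\delta\le1/2$ and $n\ge n_0(\epsilon)$. Suppose that an algorithm returns $T$ with probability at least $1-\delta$, for every $T$ and every distribution of $(p,r)$-errors. Then:
\begin{enumerate}
\item $\ln(n/\delta)\le(1+\epsilon)In$;
\item on some input, it makes $\Omega(n\gamma^{-2}\log(n/\delta))$ queries in expectation.
\end{enumerate}
For $r=p/2$, both claims hold even if the algorithm only handles uniform errors.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/3\rfloor$, and fix a tree in which $k$ disjoint triples $\{a_i,b_i,c_i\}$ are clades. For $\theta\in\{0,1\}^k$, resolve the $i$th clade by pairing $a_i$ with $b_i$ if $\theta_i=0$, and with $c_i$ if $\theta_i=1$. A quartet that contains none of these triples has a topology independent of $\theta$, and we give it uniform errors of rate $p$. For each of the $N=n-3$ quartets containing the $i$th triple, let the answers pairing $a_ib_i$, $a_ic_i$ and $b_ic_i$ have distribution $P_{\theta_i}$, where
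\[
P_0=(1-p,\ r,\ p-r),\qquad P_1=(r,\ 1-p,\ p-r).
\]
These are $(p,r)$-errors, and they are uniform if $r=p/2$.

For the first claim, draw $\theta$ uniformly. Its coordinates remain independent given the whole table. So the best possible success probability is $(1-q)^k$, where
\[
q=\tfrac12\sum_\omega\min\bigl(P_0^N(\omega),P_1^N(\omega)\bigr)=\tfrac12\sum_\omega\sqrt{P_0^N(\omega)P_1^N(\omega)}\;e^{-\lambda|\Delta(\omega)|}.
\]
Here $\omega$ ranges over sequences of $N$ answers, and $\Delta$ is the number of answers of the first kind minus the number of the second kind.

The vector $\sqrt{P_0P_1}/\rho$ is a probability distribution that gives these two kinds equal weight. Under its $N$th power, $\Ex|\Delta|\le\sqrt N$. Jensen's inequality and (\ref{eq-params}) now give $q\ge\frac12\rho^Ne^{-\lambda\sqrt N}$, and so
\begin{equation}\label{eq-bayes}
kq\ge\tfrac n8\exp\bigl(-In-\sqrt{2In}/\epsilon\bigr).
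\end{equation}
If $L>(1+\epsilon)In$, this is at least $\frac\delta8\exp(\frac{\epsilon L}{1+\epsilon}-\sqrt{2L}/\epsilon)\ge4\delta$. The failure probability is then at least $1-e^{-4\delta}>\delta$, a contradiction.

For the second claim, let $\theta^i$ be $\theta$ with its $i$th bit flipped. We have
\[
\sum_\theta\sum_i\Pr\nolimits_{\theta^i}[\text{output }\theta]=\sum_\theta\sum_i\Pr\nolimits_\theta[\text{output }\theta^i]\le2^k\delta.
\]
So for some $\theta$, at least $k/2$ indices $i$ satisfy $\Pr_{\theta^i}[\text{output }\theta]\le2\delta/k$, while $\Pr_\theta[\text{output }\theta]\ge1/2$. Fix such an $i$, and let $N_i$ count the distinct queried quartets that contain the $i$th triple.

The Kullback--Leibler divergence between $P_0$ and $P_1$ is $2\lambda\gamma$ in either direction. By the chain rule, the divergence from the algorithm's transcript under $\theta$ to that under $\theta^i$ is $2\lambda\gamma\,\Ex_\theta N_i$. By the data processing inequality, applied to the event that the output is $\theta$,
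\[
2\lambda\gamma\,\Ex_\theta N_i\ge\tfrac12\ln\tfrac{k}{2\delta}-\ln2\ge L/4.
\]
Hence $\Ex_\theta N_i\ge\epsilon L/(8\gamma^2)$ by (\ref{eq-params}). No quartet contains two of the triples, so summing over these $i$ proves the claim. \qed
\end{proof}

\begin{corollary}
Let $p$ be bounded away from zero. If $In\ge(1+\epsilon)\ln n$, then $T$ can be recovered with probability $1-o(1)$. If $In\le(1-\epsilon)\ln n$, then every algorithm succeeds with probability $o(1)$ on some input. The threshold is
\[
p=\frac23-(1+o(1))\sqrt{\frac{16\ln n}{27n}}\quad\text{for }r=\frac p2,\qquad
p=\frac12-(1+o(1))\sqrt{\frac{\ln n}{2n}}\quad\text{for }r=p.
\]
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm-main} with $\delta=n^{-\epsilon/2}$ and a smaller $\epsilon$. For the second, (\ref{eq-bayes}) gives $kq\to\infty$. As $\gamma\to0$, we have $I\sim3\gamma^2/4$ with $\gamma=1-3p/2$ when $r=p/2$, and $I\sim\gamma^2/2$ with $\gamma=1-2p$ when $r=p$. Solving $In=\ln n$ gives the two formulas. \qed
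\end{proof}

\section{Conclusion}

We have found the threshold and the error exponent for exact recovery from quartets with persistent, independent errors. For uniform errors, our algorithm attains both with a runtime that is optimal in the number of taxa, the margin and the failure probability.

One gap remains. For non-uniform errors, the runtime is optimal when $\gamma\ge(L/n)^{1/c}$, but for smaller margins we have only shown it to be polynomial. Closing this gap would need a cheaper way to find the landmarks and their pools. It would also be interesting to know the largest fraction $\kappa$ of adversarial errors per triple that can be corrected in $O(n\log n)$ time.

Our constants are large, and we have not implemented the algorithm. The results also do not cover quartets inferred under Markov models of sequence evolution, where an error in one estimated distance affects many quartets at once.

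\end{document}
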